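# Minimax rates for spatio-temporal Hawkes processes observed through pooled sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Miscouridou and Sulem (2026) study posterior contraction for a Hawkes process on a space-time cube of dimension $D$, observed through $n$ independent sequences. We determine what can be learned when these sequences are superposed into $k$ records of known sizes. The case $k=n$ is theirs, and $k=1$ is infill asymptotics. For an $\alpha$-Hölder background bounded away from zero and a $\beta$-Hölder kernel of known finite range, we prove the $L_1$ lower bounds

$$
n^{-\frac{\alpha}{2\alpha+D}}+k^{-1/2}
\qquad\text{and}\qquad
k^{-\frac{\gamma}{2\gamma+D}}+\min\Big\{k^{-\frac{\beta}{2\beta+D}},\,n^{-\frac{\beta}{2\beta+3D}}\Big\}
$$

respectively, where $\gamma=\max(\beta,\alpha-D)$. They apply to every estimator and every posterior distribution. We construct estimators that attain them up to constants. When $\alpha>\beta+D$ and $D\ge2$, the upper bound for the kernel requires a bound on the spatial variation of the background at time zero. For $\alpha=\beta$, the repeated-observation rate is thus optimal, and it survives pooling only if $k$ is proportional to $n$.

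## 1 Introduction

A Hawkes process (Hawkes, 1971) attributes each event either to a background rate $\mu$ or, through a triggering kernel $g$, to an earlier event. In applications to earthquakes, crime and epidemics, the division between these two sources is often the quantity of interest (Reinhart, 2018). If $\mu$ varies freely over time and space, either source can explain a cluster of events, and some form of replication is needed to separate them.

In the Bayesian literature, Donnet et al. (2020) and Sulem et al. (2024) obtain contraction rates for temporal processes with constant background, observed over a long period. Miscouridou and Sulem (2026) consider instead $n$ independent non-stationary sequences on a fixed domain of dimension $D=d+1$. For $\alpha$-Hölder parameters they state the rate $n^{-\alpha/(2\alpha+D)}$, up to logarithms, and call it optimal without proving a lower bound. They also describe the infill asymptotics of Chen and Hall (2013) as closely related to their setting. Indeed, the sum of their $n$ sequences is a Hawkes process with kernel $g$ and background $n\mu$. The two experiments contain the same events, and differ only in whether one knows the sequence to which each event belongs.

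In the frequentist literature, minimax lower bounds are available for one long path with constant background (Reynaud-Bouret and Schbath, 2010), and more recently for parametric compact-memory models (Davis and Kresin, 2026) and for branching ratios under long memory (Herrera-Marín, 2026). The infill theory of Chen and Hall (2013) is parametric. So is that of Kwan et al. (2024), where the time scale of the kernel also shrinks. Two works are closest to our question. Chen and Hall (2016) observe that a fully nonparametric model cannot be identified from one path, and choose among the possible explanations by parsimony. Xu et al. (2018) compare upper bounds on the excess risk of parametric least squares, and find that superposing identically distributed sequences worsens the bound.

To our knowledge, there is no minimax theory between the two extremes. The intermediate case arises whenever each record aggregates several independent units, for instance when the events of many users are stored without user identifiers.

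**Contribution.** We pool the $n$ sequences into $k$ records and prove lower bounds for the background, the kernel and the branching ratio. They hold for all $k\le n$, all group sizes and all priors. We match them with upper bounds that have no logarithmic factors. If $\alpha\le\beta+D$, the rate for the kernel is $k^{-\beta/(2\beta+D)}$, so enlarging the records does not improve it at all. If $\alpha>\beta+D$, there are three regimes, whose sharpness we prove under a condition on $\mu(0,\cdot)$ that is void when $d=0$. For very large records, a rough kernel is then estimated as if it had smoothness $\alpha-D$, which it borrows from the background. Finally, the Bayesian sequential prediction bound given by a prior mass condition is unaffected by pooling.

Section 2 describes the model and the estimators, Section 3 states the rates, and Section 4 proves them. Technical results are collected in the appendices.

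## 2 Setup and Methodology

### 2.1 Setup

Let $d\ge0$, $D=d+1$ and $S=[0,1]^D$, with points $x=(t,s)$. Kernels are defined on $K=(0,a]\times[-b,b]^d$, where $a,b\in(0,1/2)$ are known. Functions on $S$ or $K$ are extended by zero. For a measure or function $\xi$, we write $\xi(\varphi)=\int\varphi\,d\xi$ and $\psi*\xi(x)=\int\psi(x-y)\xi(dy)$. Unless a domain is indicated, $\|\cdot\|$ is the $L_2$-norm, taken over $K$ for kernels and over $S$ for intensities and convolutions. Both sets have volume at most one, so $\|\cdot\|_1\le\|\cdot\|$.

Let $N^1,\dots,N^n$ be independent copies of the point process $N$ on $S$ with conditional intensity $\mu+g*N$, and let $f=(\mu,g)$. As in Miscouridou and Sulem (2026), there are no events before time zero or outside the spatial window.

**Definition 1 (Pooled observations).** Fix a partition of $\{1,\dots,n\}$ into $k$ groups of known sizes $m_1,\dots,m_k\ge1$. We observe $X=(X^1,\dots,X^k)$, where the record $X^j$ is the sum of the $N^i$ in group $j$. The law of $X$ is denoted by $\mathbb P_f$.

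Adding intensities shows that the records are independent Hawkes processes, with intensities $\lambda^j(f)=m_j\mu+g*X^j$. Fix constants $0<\underline\mu<L$ and $\alpha,\beta>0$.

**Assumption 1 (Bounded parameter).** $\underline\mu\le\mu\le L$ on $S$ and $0\le g\le L$ on $K$.

Let $C^\tau(L)$ be the set of functions whose partial derivatives up to order $r=\lceil\tau\rceil-1$ are bounded by $L$, those of order $r$ being $(\tau-r)$-Hölder with constant $L$.

**Assumption 2 (Smoothness).** $\mu\in C^\alpha(L)$ on $S$ and $g\in C^\beta(L)$ on $K$.

For $I\subset\{1,\dots,d\}$ put $\partial_I=\prod_{i\in I}\partial_{s_i}$, and let $\partial=\partial_t\partial_{s_1}\cdots\partial_{s_d}$.

**Assumption 3 (Initial background).** For every non-empty $I$, $\ 8\cdot3^d\,b\,\|\partial_I\mu(0,\cdot)\|_\infty\le\underline\mu$.

We impose Assumption 3 only when $\alpha>\beta+D$. It asks that the initial background vary little over the spatial range of the kernel. It is void if $d=0$, and it follows from Assumption 2 if $b\le\underline\mu/(8\cdot3^dL)$.

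Let $\mathcal F$ be the resulting parameter set. Requiring $\|g\|_1<1$ as well would change none of our results. The constants $c,C>0$ may vary between lines and depend only on $(d,a,b,\alpha,\beta,\underline\mu,L)$.

Let $T_gu=(g*u)\mathbf 1_S$. The mean intensity of one sequence is $\rho_f=(\mathrm{Id}-T_g)^{-1}\mu$ (Lemma A.1). Our first result says that the data carry $n$ units of information on $\rho_f$, but only $k$ units on anything else.

**Proposition 1 (Confounding).** *If $f=(\mu,g)$ and $f'=(\mu',g')$ satisfy Assumption 1, then*

$$
KL(\mathbb P_f,\mathbb P_{f'})\le C\big(n\|\rho_f-\rho_{f'}\|^2+k\|g-g'\|^2\big).
$$

For example, let $g'\ge0$ be smooth and compactly supported in the interior of $K$, with any branching ratio $\|g'\|_1\in(0,1)$. The Poisson parameter $f=(1,0)$ and the Hawkes parameter $f'=(1-g'*\mathbf 1_S,\,g')$ both have mean intensity one. If $k$ is bounded, their divergence stays bounded as $n\to\infty$. Hence no test separates them consistently, and no posterior is consistent at both.

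### 2.2 Methodology

Suppose $k\ge8$ and order the records by decreasing size. The first $\lceil k/2\rceil$ records contain at least $n/2$ sequences. Their average $\bar N$ is observable. From disjoint pairs $(j,j')$ of the remaining records, form $2q$ contrasts $Y^1,\dots,Y^{2q}$, with $q=\lfloor k/8\rfloor$, of the form

$$
Y=\frac{X^j/m_j-X^{j'}/m_{j'}}{(1/m_j+1/m_{j'})^{1/2}}=\sum_iw_iN^i,\qquad \sum_iw_i=0,\quad\sum_iw_i^2=1. \tag{1}
$$

Let $M^i(dx)=N^i(dx)-(\mu+g*N^i)(x)\,dx$ be the martingale part of $N^i$. The background cancels in a contrast:

$$
Y(dx)=(g*Y)(x)\,dx+\sum_iw_iM^i(dx). \tag{2}
$$

Define $B_Y:L_2(K)\to L_2(S)$ by $B_Y\psi=\psi*Y$, and let $Z_Y(\psi)=\int(\psi*Y)\,dY$. Put

$$
\hat G=\frac1q\sum_{l\le q}B_{Y^l}^*B_{Y^l},\qquad \hat Z=\frac1q\sum_{l>q}Z_{Y^l}.
$$

These are the usual least-squares quantities for Hawkes processes (Hansen et al., 2015; Bacry and Muzy, 2016), applied to contrasts. Let $c_0=2^{-D}\underline\mu(1+L)^{-2}$ and $C_0=Le^{3L}$. Fix a real $H\in C_c^\infty(\mathbb R)$ with $H(z)=1/z$ on $[c_0,C_0]$. We estimate $\langle\varphi,g\rangle$ by

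$$
\hat\ell(\varphi)=\hat Z\big(H(\hat G)\varphi\big).
$$

Here $\hat Z$ is evaluated at the version of its argument given by Lebesgue differentiation. By Lemma A.2, null sets do not matter.

Let $W_J(S)$ and $W_J(K)$ be the spaces of piecewise polynomials of degree at most $\lceil\max(\alpha,\beta)\rceil$ on $J^D$ congruent cells. Their dimension is at most $CJ^D$. For $\tau\le\max(\alpha,\beta)$, they approximate every function in $C^\tau(L)$ uniformly within $CJ^{-\tau}$. With an orthonormal basis $(e_l)$ of $W_J(S)$, set

$$
\hat\mu=\sum_l\big(\bar N(e_l)-\hat\ell(\varphi_l)\big)e_l,\qquad \varphi_l(u)=\int e_l(u+y)\bar N(dy),\quad u\in K. \tag{3}
$$

For the kernel, we use $\bar N$ to choose an affine space $\tilde g+V\subset L_2(K)$, specified in Section 4.3. With an orthonormal basis $(v_l)$ of $V$, set

$$
\hat g=\tilde g+\sum_l\big(\hat\ell(v_l)-\langle\tilde g,v_l\rangle\big)v_l. \tag{4}
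$$

## 3 Minimax rates

### 3.1 General results

Let $\gamma=\max(\beta,\alpha-D)$ and define

$$
\epsilon_\mu=n^{-\frac{\alpha}{2\alpha+D}}+k^{-1/2},\qquad
\epsilon_g=k^{-\frac{\gamma}{2\gamma+D}}+\min\Big\{k^{-\frac{\beta}{2\beta+D}},\,n^{-\frac{\beta}{2\beta+3D}}\Big\}.
$$

In the next result, $\Pi(\cdot|X)$ is any data-dependent distribution of a pair $(\mu',g')$. It may be the posterior under any prior, a variational approximation, or a point mass at an estimator.

**Proposition 2 (Lower bounds).** *There is $c>0$ such that, for all $1\le k\le n$, all group sizes and all $\Pi(\cdot|X)$, each of the quantities*

$$
\mathbb E_f\Pi\big(\|\mu'-\mu\|_1\ge c\epsilon_\mu\,\big|X\big),\qquad
\mathbb E_f\Pi\big(\|g'-g\|_1\ge c\epsilon_g\,\big|X\big),\qquad
\mathbb E_f\Pi\big(\big|\|g'\|_1-\|g\|_1\big|\ge ck^{-1/2}\,\big|X\big)
$$

*is at least $1/2$ for some $f\in\mathcal F$. This $f$ can be chosen with $\mu(0,\cdot)$ constant, $\|g\|_1<1$, and $g$ compactly supported in the interior of $K$.*

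**Proposition 3 (Upper bounds).** *For all $1\le k\le n$ and all group sizes, there are estimators $\hat\mu,\hat g,\hat\ell(1)$ such that, for every $f\in\mathcal F$,*

$$
\mathbb E_f\|\hat\mu-\mu\|^2\le C\epsilon_\mu^2,\qquad
\mathbb E_f\|\hat g-g\|^2\le C\epsilon_g^2,\qquad
\mathbb E_f\big(\hat\ell(1)-\|g\|_1\big)^2\le C/k.
$$

*Assumption 3 is needed only for the second bound, and only when $\alpha>\beta+D$.*

Thus $\epsilon_\mu$ and $\epsilon_g$ are the minimax rates over $\mathcal F$, in both $L_1$ and $L_2$. They depend on the partition only through the number of groups.

### 3.2 Application to repeated observations and infill asymptotics

First take $\alpha=\beta$, as in Miscouridou and Sulem (2026). Then $\epsilon_g\asymp k^{-\alpha/(2\alpha+D)}$. At $k=n$, this shows that no prior improves on $n^{-\alpha/(2\alpha+D)}$ over the class. Under pooling, that rate remains attainable for $g$ if and only if $k\asymp n$, and for $\mu$ if and only if $k\gtrsim n^{2\alpha/(2\alpha+D)}$. For any $\alpha$ and $\beta$, uniformly consistent estimation of either function is possible if and only if $k\to\infty$.

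Now take $\alpha>\beta+D$, with Assumption 3. Put $n_-=k^{\frac{2\beta+3D}{2\beta+D}}$ and $n_+=k^{\frac{(\alpha-D)(2\beta+3D)}{\beta(2\alpha-D)}}$. The rate for the kernel has three regimes.

| Number of sequences | Minimax rate for $g$ | Example: $d=2,\ \beta=1,\ \alpha=6$ |
|---|---|---|
| $k\le n\le n_-$ | $k^{-\beta/(2\beta+D)}$ | $k^{-1/5}$ for $n\le k^{11/5}$ |
| $n_-\le n\le n_+$ | $n^{-\beta/(2\beta+3D)}$ | $n^{-1/11}$ |
| $n\ge n_+$ | $k^{-(\alpha-D)/(2\alpha-D)}$ | $k^{-1/3}$ for $n\ge k^{11/3}$ |

**Remark 3.1.** The gain in the last two rows comes from the corners of the domain. For $d=0$, the mean intensity satisfies

$$
\dot\rho(t)=\dot\mu(t)+\mu(0)g(t)+\int_0^tg(r)\dot\rho(t-r)\,dr .
$$

A rough kernel therefore leaves a trace in $\rho$ that a smooth background cannot erase. In dimension $D$, the same happens with the mixed derivative $\partial\rho$. The average $\bar N$ then determines $g$ up to a function of smoothness $\alpha-D$, and the contrasts have to estimate only that function.

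Prediction behaves differently. Given a prior $\Pi$, let $\hat\lambda^j(t,s)$ be the posterior mean of the intensity of $X^j$ at $(t,s)$, given all records before time $t$. The loss below is a sequential version of the stochastic distance of Miscouridou and Sulem (2026), and the hypothesis is their prior mass condition.

**Proposition 4 (Prediction).** *Let $f$ satisfy Assumption 1, and let $\Pi$ be supported on non-negative pairs bounded by $L$. Suppose that, for some $\epsilon\le\underline\mu/2$ and $c_\Pi>0$,*

$$
\Pi\big(\|\mu'-\mu\|_\infty+\|g'-g\|_\infty\le\epsilon\big)\ge e^{-c_\Pi n\epsilon^2}.
$$

*Then, for every partition, $\ n^{-1}\sum_j\mathbb E_f\|\hat\lambda^j-\lambda^j(f)\|_1\le C(1+c_\Pi)^{1/2}\epsilon$.*

A posterior can therefore predict a pooled process accurately without learning how much of it is self-excited.

## 4 Proofs

### 4.1 Proof of Proposition 1

Consider a record $X^j$ of size $m$, and let $\lambda=\lambda^j(f)$ and $\lambda'=\lambda^j(f')\ge m\underline\mu$. By the likelihood formula for point processes (Daley and Vere-Jones, 2003, Chapter 7), its contribution to the divergence is

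$$
\mathbb E_f\int_S\Big(\lambda\log\frac{\lambda}{\lambda'}-\lambda+\lambda'\Big). \tag{5}
$$

Since $\log z\le z-1$, this is at most $(m\underline\mu)^{-1}\mathbb E_f\|\lambda-\lambda'\|^2$. The mean of $(\lambda-\lambda')/m$ is

$$
\mu-\mu'+(g-g')*\rho_f=(\mathrm{Id}-T_{g'})(\rho_f-\rho_{f'}). \tag{6}
$$

By Lemma A.1(iii), the integrated variance of $\lambda-\lambda'$ is at most $C_0m\|g-g'\|^2$. Hence (5) is at most $C(m\|\rho_f-\rho_{f'}\|^2+\|g-g'\|^2)$. Summing over the $k$ records proves the claim. ∎

### 4.2 Proof of Proposition 2

Let $\mu^\circ=(\underline\mu+L)/2$ and $f^\circ=(\mu^\circ,0)$. For any $f$ satisfying Assumption 1, we have $\rho_f-\mu^\circ=(\mathrm{Id}-T_g)^{-1}\Delta_f$, where $\Delta_f=\mu-\mu^\circ+\mu^\circ\,g*\mathbf 1_S$. Proposition 1 and Lemma A.1(i) give

$$
KL(\mathbb P_f,\mathbb P_{f^\circ})\le C\big(n\|\Delta_f\|^2+k\|g\|^2\big). \tag{7}
$$

We use Fano's inequality in the following form. Suppose that $M\ge16$ parameters are $2\delta$-separated in a pseudometric, and that each satisfies $KL(\mathbb P_f,\mathbb P_{f^\circ})\le\frac14\log M$. Then every randomised estimator has error at least $\delta$ with probability at least $1/2$ at one of them. A draw from $\Pi(\cdot|X)$ is such an estimator.

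**Perturbations.** Let $w=\min(a,b)/3$. Choose a smooth $g_*$, compactly supported in the interior of $K$, with $0\le g_*\le1$ and $g_*=1$ on $[w,2w]^D$. Choose a non-zero $\Psi\in C_c^\infty((0,1)^D)$ with $\|\partial\Psi\|_\infty\le1$. For $J\ge32$, divide $[w,2w]^D$ into cubes of side $h=w/J$, with lower corners $z$. For $\omega\in\{0,1\}^{J^D}$, put

$$
\Psi_\omega=\sum_z\omega_z\Psi\Big(\frac{\cdot-z}{h}\Big),\qquad \psi_\omega=h^D\partial\Psi_\omega .
$$

The supports of the summands are disjoint. So $|\psi_\omega|\le g_*$, and both $\Psi_\omega$ and $\psi_\omega$ have $\tau$-Hölder norm at most $CJ^\tau$ for $\tau\in\{\alpha,\beta\}$. For $x\in S$, the value $\psi_\omega*\mathbf 1_S(x)$ is the integral of $\psi_\omega$ over $\prod_i[x_i-1,x_i]$. As $x_i-1\le0$, integration in each coordinate yields

$$
\psi_\omega*\mathbf 1_S=h^D\Psi_\omega\quad\text{on }S. \tag{8}
$$

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are $M\ge2^{J^D/8}\ge16$ vectors $\omega$ at pairwise Hamming distance at least $J^D/8$. For distinct such vectors, $\|\psi_\omega-\psi_{\omega'}\|_1\ge c$ and $\|\Psi_\omega-\Psi_{\omega'}\|_1\ge c$.

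We consider four families, with a small constant $\theta>0$.

*(a) The background hides the kernel.* Take $J=32\lceil k^{1/(2\gamma+D)}\rceil$, $\varepsilon=\theta J^{-\gamma}$, and

$$
g=\varepsilon(g_*+\psi_\omega),\qquad \mu=\mu^\circ(1-g*\mathbf 1_S).
$$

The $\beta$-Hölder norm of $g$ is at most $C\varepsilon J^\beta\le C\theta$. By (8), the $\alpha$-Hölder norm of $\mu-\mu^\circ$ is at most $C\varepsilon(1+J^{\alpha-D})\le C\theta$. Since $\Delta_f=0$, the bound (7) is at most $Ck\varepsilon^2\le C\theta^2J^D$. The kernels are separated by $c\theta k^{-\gamma/(2\gamma+D)}$.

*(b) The noise hides the kernel.* Take $J=32\lceil\max\{k^{1/(2\beta+D)},n^{1/(2\beta+3D)}\}\rceil$, $\varepsilon=\theta J^{-\beta}$, and

$$
g=\varepsilon(g_*+\psi_\omega),\qquad \mu=\mu^\circ(1-\varepsilon g_**\mathbf 1_S).
$$

By (8), $\Delta_f=\mu^\circ\varepsilon h^D\Psi_\omega$. So (7) is at most $C\theta^2(nJ^{-2\beta-2D}+kJ^{-2\beta})\le C\theta^2J^D$. The kernels are separated by $c\theta$ times the minimum appearing in $\epsilon_g$.

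*(c) Poisson backgrounds.* Take $J=32\lceil n^{1/(2\alpha+D)}\rceil$, $g=0$ and $\mu=\mu^\circ+\theta J^{-\alpha}\Psi_\omega$. Then (7) is at most $C\theta^2J^D$, and the backgrounds are separated by $c\theta n^{-\alpha/(2\alpha+D)}$.

*(d) One confounded direction.* For $l=1,\dots,16$, take $g=l\theta k^{-1/2}g_*$ and $\mu=\mu^\circ(1-g*\mathbf 1_S)$. Then (7) is at most $C\theta^2$. Both the backgrounds and the branching ratios are separated by $c\theta k^{-1/2}$.

In every family, $g\ge0$, $\mu(0,\cdot)=\mu^\circ$, and the Hölder norms of $g$ and $\mu-\mu^\circ$ are at most $C\theta$. For small $\theta$, all these parameters therefore belong to $\mathcal F$, have $\|g\|_1<1$, and meet the divergence condition in Fano's inequality. The larger of the separations in (a) and (b) gives the bound for $g$. The larger of those in (c) and (d) gives the bound for $\mu$, and (d) gives the bound for the branching ratio. ∎

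### 4.3 Proof of Proposition 3

For $k<8$, all three rates are bounded below by a constant and the zero estimators suffice. For $k\ge8$ we use two lemmas, proved in Appendix B. The first needs no smoothness.

**Lemma 4.1 (Linear functionals).** *Under Assumption 1, for every $\varphi\in L_2(K)$,*

$$
\mathbb E_f\big(\hat\ell(\varphi)-\langle\varphi,g\rangle\big)^2\le C\|\varphi\|^2/k .
$$

**Lemma 4.2 (Dimension reduction).** *Let $\alpha>\beta+D$ and $J_0\ge1$. One can construct from $\bar N$ a function $\tilde g$ and a subspace $V\subset L_2(K)$, with $\dim V\le CJ_0^D$, such that for every $f\in\mathcal F$,*

$$
\mathbb E_f\operatorname{dist}(g,\tilde g+V)^2\le C\big(J_0^{-2(\alpha-D)}+n^{-\frac{2\beta}{2\beta+3D}}\big).
$$

The bound for the branching ratio is Lemma 4.1 with $\varphi=1$. Since $\hat\ell$ is independent of $\bar N$, that lemma also applies conditionally to functions $\varphi$ built from $\bar N$.

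**Background.** Let $\bar M$ be the average of the $M^i$ over the sequences in $\bar N$. Then

$$
\bar N(e_l)=\langle\mu,e_l\rangle+\langle g,\varphi_l\rangle+\bar M(e_l),\qquad \mathbb E_f\bar M(e_l)^2\le C/n .
$$

By Lemma A.1(ii), $\mathbb E_f\varphi_l(u)^2\le\langle e_l,\rho_f(\cdot-u)\rangle^2+C/n$. Bessel's inequality then gives $\sum_l\mathbb E_f\|\varphi_l\|^2\le\|\rho_f\|^2+CJ^D/n$. The estimator (3) thus satisfies

$$
\mathbb E_f\|\hat\mu-\mu\|^2\le C\Big(J^{-2\alpha}+\frac{J^D}{n}+\frac{1+J^D/n}{k}\Big).
$$

With $J=\lceil n^{1/(2\alpha+D)}\rceil$, this is at most $C\epsilon_\mu^2$.

**Kernel.** If $\dim V\le p$, Pythagoras' theorem and Lemma 4.1 show that the estimator (4) satisfies

$$
\mathbb E_f\|\hat g-g\|^2\le\mathbb E_f\operatorname{dist}(g,\tilde g+V)^2+Cp/k .
$$

The choice $\tilde g=0$ and $V=W_J(K)$, with $J=\lceil k^{1/(2\beta+D)}\rceil$, gives the bound $Ck^{-2\beta/(2\beta+D)}$. This is at most $C\epsilon_g^2$ if $\alpha\le\beta+D$ or $n\le n_-$. In the remaining case, $\gamma=\alpha-D$ and we use Lemma 4.2 with $J_0=\lceil k^{1/(2\gamma+D)}\rceil$. The bound becomes $C(k^{-2\gamma/(2\gamma+D)}+n^{-2\beta/(2\beta+3D)})\le C\epsilon_g^2$. ∎

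### 4.4 Proof of Proposition 4

We follow the mixture argument of Yang and Barron (1999). Let $\mathcal B$ be the ball in the statement and $\mathbb P_\Pi=\int\mathbb P_{f'}\,d\Pi(f')$. For $f'\in\mathcal B$, we have $\mu'\ge\underline\mu/2$, and (6) gives $\|\rho_f-\rho_{f'}\|\le C\epsilon$. By Jensen's inequality and Proposition 1,

$$
KL(\mathbb P_f,\mathbb P_\Pi)\le-\log\Pi(\mathcal B)+\sup_{f'\in\mathcal B}KL(\mathbb P_f,\mathbb P_{f'})\le C(1+c_\Pi)n\epsilon^2 .
$$

Under $\mathbb P_\Pi$, the intensity of $X^j$ is $\hat\lambda^j$, by the innovation theorem (Brémaud, 1981). The left side is therefore the sum over $j$ of (5), with $\lambda'=\hat\lambda^j$. The integrand in (5) is at least $(\sqrt\lambda-\sqrt{\lambda'})^2$. Moreover, both intensities are at most $L(m_j+X^j(S))$, so $\sum_j\mathbb E_f\int(\sqrt{\lambda^j}+\sqrt{\hat\lambda^j})^2\le Cn$. The Cauchy–Schwarz inequality concludes the proof. ∎

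## 5 Conclusion

The rate for repeated observations is optimal, and it depends on knowing which sequence produced each event. After pooling, the rate for the kernel is set by the number of records, unless the background is smoother than the kernel by more than $D$ derivatives. In that case, under Assumption 3, the mean intensity supplies part of the missing information.

Our lower bounds cover all priors, but the estimators attaining them are not Bayesian and use the smoothness indices. We do not know whether Gaussian process posteriors attain these rates under pooling, or whether Assumption 3 can be removed when $d\ge1$ and $\alpha>\beta+D$.

## Appendix A. Technical lemmas

We write $T=T_g$, $\rho=\rho_f$ and $\mathbb E=\mathbb E_f$.

### A.1 Moment bounds

**Lemma A.1.** *Under Assumption 1:*

*(i) On $L_2(S)$, $\|\mathrm{Id}-T\|\le1+L$ and $\|(\mathrm{Id}-T)^{-1}\|\le e^L$. The process $N$ has mean density $\rho$, with $\underline\mu\le\rho\le Le^L$.*

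*(ii) For $\varphi\in L_2(S)$, $\ \underline\mu(1+L)^{-2}\|\varphi\|^2\le\operatorname{Var}N(\varphi)\le C_0\|\varphi\|^2$.*

*(iii) For $\psi\in L_2(K)$, $\ c_0\|\psi\|^2\le\int_S\operatorname{Var}(\psi*N(x))\,dx\le C_0\|\psi\|^2$.*

*(iv) The $r$-th factorial moment measure of $N$ has a density bounded by $r!(Le^L)^r$.*

*Proof.* By thinning, $N$ is contained in a process $N^+$ with intensity $L(1+N^+_{t-})$, where $N^+_{t-}$ counts the events before time $t$. This is the Cox process directed by $\Theta Le^{Lt}$, with $\Theta$ standard exponential. Indeed, given the past of that Cox process, $\Theta$ is Gamma with shape $1+N^+_{t-}$ and rate $e^{Lt}$. Since $\mathbb E\Theta^r=r!$, (iv) follows.

The integral kernel of $T^r$ vanishes for $t\le t'$ and is otherwise at most $L^r(t-t')^{r-1}/(r-1)!$. Thus $T^r$ has norm at most $L^r/r!$ on $L_1$, $L_2$ and $L_\infty$. Taking expectations in the intensity shows that the mean density solves $\rho=\mu+T\rho$. This proves (i).

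For (ii), let $u=(\mathrm{Id}-T^*)^{-1}\varphi$. Then $M^1(u)=N^1(u)-\langle u,\mu\rangle-N^1(T^*u)=N^1(\varphi)-\langle u,\mu\rangle$. Hence $\operatorname{Var}N(\varphi)=\int u^2\rho$, and (i) applies.

Finally, (iii) follows from (ii), because $\iint_{S^2}\psi(x-y)^2\,dx\,dy=\int_K\psi(u)^2\prod_i(1-|u_i|)\,du$ and the product lies in $[2^{-D},1]$. ∎

**Lemma A.2.** *Under Assumption 1, for every contrast (1) and every Borel function $F$ on $S^2$,*

$$
\mathbb E\Big(\iint F\,dY\,dY\Big)^2\le C\Big(\iint F(y,z)^2\,dy\,dz+\int F(y,y)^2\,dy\Big).
$$

*Proof.* Let $\tilde N^i=N^i-\rho(x)\,dx$ and $Q_{ij}=\iint F\,d\tilde N^i\,d\tilde N^j$. Since $\sum_iw_i=0$, the double integral equals $\sum_{i,j}w_iw_jQ_{ij}$. By convexity, its diagonal part has second moment at most $\mathbb EQ_{11}^2$. For $i\ne j$ and $i'\ne j'$, we have $\mathbb EQ_{ij}Q_{i'j'}=0$ unless $\{i,j\}=\{i',j'\}$. So the off-diagonal part has second moment at most $2\mathbb EQ_{12}^2$.

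Put $\xi=N^1+N^2+\rho(x)\,dx$. By the Cauchy–Schwarz inequality, $Q_{11}^2$ and $Q_{12}^2$ are at most $\xi(S)^2\iint F^2\,d\xi\,d\xi$. Write this as a fourfold integral, and split the sums over events according to which events coincide. Each expectation then involves factorial moments of order at most four. By Lemma A.1(iv), it is at most $C\int F(y,y)^2\,dy$ if the two arguments of $F$ are the same event, and at most $C\iint F^2$ otherwise. ∎

### A.2 Stability of the mean intensity

Fix a smooth probability density $\kappa$ supported in $(-1,1)^D$. Let $\kappa_\eta=\eta^{-D}\kappa(\cdot/\eta)$ and $S_\eta=[\eta,1-\eta]^D$. Define

$$
\mathcal D\xi=(\partial\kappa_\eta*\xi)\mathbf 1_{S_\eta},\qquad A\psi=\mathcal D(\psi*\rho).
$$

Note that $\mathcal D\xi$ depends only on the restriction of $\xi$ to $S$.

**Lemma A.3.** *Let $\alpha>\beta+D$. There are constants $\eta_0,c_1,C>0$ such that, for all $f\in\mathcal F$, $J\ge1$ and $\eta=\eta_0/J$,*

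$$
\|A\psi\|\le C\|\psi\|\quad\text{for }\psi\in L_2(K),\qquad \|A\psi\|\ge c_1\|\psi\|\quad\text{for }\psi\in W_J(K).
$$

*Proof.* The constants below depend on $g$ only through the bound $0\le g\le L$. Approximate $g$ in $L_1$ by smooth functions that obey this bound and are compactly supported in the interior of $K$. Then $T$ converges in operator norm, so $\rho$ and $A\psi$ converge in $L_2$. We may therefore assume that $g$ is such a smooth function. In that case $\rho=\mu+g*\rho$ belongs to $C^D(S)$, and $\rho(0,\cdot)=\mu(0,\cdot)$.

**Step 1: the mixed derivative is a finite measure.** For $v\in C^d([0,1]^d)$, let $|v|_*=\max_I\|\partial_Iv\|_\infty$, with $I=\emptyset$ allowed. Each distributional derivative of $v\mathbf 1_{[0,1]^d}$ in a new coordinate produces one interior term and two boundary terms. Hence $\partial_I(v\mathbf 1_{[0,1]^d})$ is a signed measure of total variation at most $3^d|v|_*$. We call it $\nu[v]$ when $I=\{1,\dots,d\}$. It follows that spatial convolution satisfies $|g(t,\cdot)*v|_*\le3^dL|v|_*$.

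Write $\dot\rho_t=\partial_t\rho(t,\cdot)$. Differentiating the equation for $\rho$ gives

$$
\dot\rho_t=\partial_t\mu(t,\cdot)+g(t,\cdot)*\mu(0,\cdot)+\int_0^tg(r,\cdot)*\dot\rho_{t-r}\,dr .
$$

By Grönwall's inequality, $\sup_t|\dot\rho_t|_*\le C$, and hence also $|\rho(1,\cdot)|_*\le C$. With $\sigma=\nu[\mu(0,\cdot)]$, the measure

$$
\nu:=\partial(\rho\mathbf 1_S)=\delta_0(dt)\,\sigma+\mathbf 1_{(0,1)}(t)\,dt\,\nu[\dot\rho_t]-\delta_1(dt)\,\nu[\rho(1,\cdot)]
$$

thus has total variation at most $C$. Since $A\psi=(\kappa_\eta*\psi*\nu)\mathbf 1_{S_\eta}$, the upper bound follows from Young's inequality.

**Step 2: inversion in space.** Write $\sigma=\sigma_0+\sigma_1$, where $\sigma_0=\sum_{e\in\{0,1\}^d}\pm\mu(0,e)\delta_e$. The measure $\sigma_1$ is carried by the faces of $[0,1]^d$ of positive dimension, including the cube itself. On a face with free coordinates $I$, its density is $\pm\partial_I\mu(0,\cdot)$.

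Let $v\in L_2([-b,b]^d)$ and $Q=([0,b]\cup[1-b,1])^d$. Since $b<1/2$, on the corner cube of $Q$ at $e$ we have $\sigma_0*v=\pm\mu(0,e)v(\cdot-e)$. These $2^d$ cubes, translated by $-e$, tile $[-b,b]^d$. Therefore $\|\sigma_0*v\|_{L_2(Q)}\ge\underline\mu\|v\|$.

On $Q$, the function $\sigma_1*v$ involves only points whose coordinates all lie in $[0,2b]\cup[1-2b,1]$. These points have measure at most $4b$ in each of the at most $3^d$ faces. By Assumption 3, this part of $\sigma_1$ has total variation at most $\underline\mu/2$. Consequently,

$$
\|\sigma*v\|_{L_2([0,1]^d)}\ge\underline\mu\|v\|/2 .
$$

For $d=0$ this is immediate, since $\sigma$ is the number $\mu(0)$.

**Step 3: inversion in time.** For almost every $t\in(0,1)$,

$$
(\psi*\nu)(t,\cdot)=\sigma*\psi(t,\cdot)+\int_0^t\nu[\dot\rho_{t-r}]*\psi(r,\cdot)\,dr .
$$

Steps 1 and 2 give

$$
\tfrac12\underline\mu\|\psi(t,\cdot)\|\le\|(\psi*\nu)(t,\cdot)\|_{L_2([0,1]^d)}+C\int_0^t\|\psi(r,\cdot)\|\,dr .
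$$

By Grönwall's inequality, there is $c_1>0$ such that $\|\psi*\nu\|_{L_2(S)}\ge2c_1\|\psi\|$ for all $\psi\in L_2(K)$.

**Step 4: smoothing.** Let $\psi\in W_J(K)$ and $\eta_0\le\min(a,b)/4$. On each cell, equivalence of norms for polynomials bounds $\|\psi\|_\infty$ and $J^{-1}\|\nabla\psi\|_\infty$ by $CJ^{D/2}$ times the $L_2$-norm of $\psi$ on that cell. A coordinate slab of width $\eta$ occupies at most a fraction $C\eta_0$ of any cell. So $\psi$ has $L_2$-norm at most $C\sqrt{\eta_0}\|\psi\|$ on every such slab.

The points within distance $\eta$ of the boundary of a cell also occupy at most a fraction $C\eta_0$ of it. Using the gradient bound at the other points, we obtain

$$
\|\psi(\cdot-y)-\psi\|_{L_2(\mathbb R^D)}\le C\sqrt{\eta_0}\|\psi\|\qquad\text{for }|y|_\infty\le\eta .
$$

The set $S\setminus S_\eta$ is covered by $2D$ slabs, and $\nu$ has bounded total variation. Minkowski's inequality therefore yields

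$$
\|A\psi\|\ge\|\psi*\nu\|_{L_2(S)}-\|\psi*\nu\|_{L_2(S\setminus S_\eta)}-\|(\kappa_\eta*\psi-\psi)*\nu\|_{L_2(\mathbb R^D)}\ge(2c_1-C\sqrt{\eta_0})\|\psi\| .
$$

It remains to take $\eta_0$ small. ∎

## Appendix B. Proofs of other results

### B.1 Proof of Lemma 4.1

Let $G$ be the self-adjoint operator on $L_2(K)$ defined by $\langle\psi,G\psi\rangle=\int_S\operatorname{Var}(\psi*N(x))\,dx$. By Lemma A.1(iii), its spectrum lies in $[c_0,C_0]$, so $H(G)=G^{-1}$. By (1), $\mathbb EB_Y^*B_Y\psi=G\psi$ for every contrast, whatever the group sizes.

For almost every $u\in K$,

$$
B_Y^*B_Y\psi(u)=\iint F_u\,dY\,dY,\qquad F_u(y,z)=\mathbf 1_S(y+u)\,\psi(y+u-z).
$$

Here $\iint F_u^2\le\|\psi\|^2$ and $|F_u(y,y)|\le|\psi(u)|$. Applying Lemma A.2 and integrating over $u$ gives $\mathbb E\|B_Y^*B_Y\psi\|^2\le C\|\psi\|^2$. Since the contrasts are independent,

$$
\mathbb E\|(\hat G-G)\psi\|^2\le C\|\psi\|^2/k\qquad\text{for each fixed }\psi. \tag{9}
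$$

Next apply Lemma A.2 to $F(x,y)=\psi(x-y)$, which vanishes on the diagonal because $0\notin K$. This gives $\mathbb EZ_Y(\psi)^2\le C\|\psi\|^2$. The process $\psi*Y$ is predictable, and both it and the intensities are square integrable on the product of $S$ and the probability space. By (2), $\mathbb EZ_Y(\psi)=\mathbb E\langle\psi*Y,g*Y\rangle$. Thus

$$
\mathbb E\hat Z(\psi)=\langle\psi,Gg\rangle,\qquad\operatorname{Var}\hat Z(\psi)\le C\|\psi\|^2/k. \tag{10}
$$

The bound (9) does not control $\hat G-G$ in operator norm, so we use a standard device from the theory of operator Lipschitz functions (Aleksandrov and Peller, 2016). Write $H(z)=\int e^{i\theta z}\check H(\theta)\,d\theta$, where $\check H$ is a Schwartz function. On the complexified space, Duhamel's formula reads

$$
(e^{i\theta\hat G}-e^{i\theta G})\varphi=i\int_0^\theta e^{i(\theta-r)\hat G}(\hat G-G)e^{irG}\varphi\,dr .
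$$

The exponentials are unitary and $e^{irG}\varphi$ is deterministic. So, with $\hat\psi=H(\hat G)\varphi$, Minkowski's inequality and (9) give

$$
\big(\mathbb E\|\hat\psi-G^{-1}\varphi\|^2\big)^{1/2}\le Ck^{-1/2}\|\varphi\|\int|\theta\check H(\theta)|\,d\theta .
$$

Finally, $\hat Z$ is independent of $\hat\psi$. By (10), given $\hat\psi$, the estimator $\hat\ell(\varphi)$ has bias $\langle\hat\psi-G^{-1}\varphi,Gg\rangle$ and variance at most $C\|H\|_\infty^2\|\varphi\|^2/k$. Since $\|Gg\|\le C_0L$, the lemma follows. ∎

### B.2 Proof of Lemma 4.2

Take $J=\lceil n^{1/(2\beta+3D)}\rceil$ and $\eta=\eta_0/J$, and define the observable operator $\hat A\psi=\mathcal D(\psi*\bar N)$. We have $\|\partial\kappa_\eta\|_1\le CJ^D$ and $\|\partial\kappa_\eta\|_2^2\le CJ^{3D}$. Lemma A.1(ii), applied at each point of $S_\eta$, gives

$$
\mathbb E\|(\hat A-A)\psi\|^2\le CJ^{2D}\|\psi\|^2/n,\qquad\mathbb E\|\mathcal D(\bar N-\rho)\|^2\le CJ^{3D}/n. \tag{11}
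$$

Let $\Omega$ be the event that $\|\hat A\psi\|\ge c_1\|\psi\|/2$ for all $\psi\in W_J(K)$. By Lemma A.3, on $\Omega^c$ the restriction of $\hat A-A$ to $W_J(K)$ has Hilbert–Schmidt norm at least $c_1/2$. Summing the first bound in (11) over an orthonormal basis and applying Markov's inequality, we get $\mathbb P_f(\Omega^c)\le CJ^{3D}/n$.

On $\Omega^c$, set $\tilde g=0$ and $V=\{0\}$, so that the distance to be bounded is at most $L$. On $\Omega$, let $R:L_2(S)\to W_J(K)$ be the Moore–Penrose inverse of the restriction of $\hat A$ to $W_J(K)$. It is a left inverse with norm at most $2/c_1$. Writing $Uv=(\kappa_\eta*v)\mathbf 1_{S_\eta}$, define

$$
\tilde g=R\,\mathcal D\bar N,\qquad V=\{RUv:\ v\in W_{J_0}(S)\}.
$$

Then $\dim V\le CJ_0^D$.

The classical derivative $\partial\mu$ belongs to $C^{\alpha-D}(L)$ on $S$. Choose deterministic $v\in W_{J_0}(S)$ and $g_J\in W_J(K)$ with $\|\partial\mu-v\|\le CJ_0^{-(\alpha-D)}$ and $\|g-g_J\|\le CJ^{-\beta}$. The equation $\rho=\mu+g*\rho$ on $S$ gives $\mathcal D\rho=U\partial\mu+Ag$. Hence

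$$
\mathcal D\bar N=\hat Ag_J+Uv+\zeta,\qquad
\zeta=\mathcal D(\bar N-\rho)+A(g-g_J)+(A-\hat A)g_J+U(\partial\mu-v).
$$

On $\Omega$, applying $R$ gives $\tilde g-RUv=g_J+R\zeta$. The left side belongs to $\tilde g+V$, so

$$
\operatorname{dist}(g,\tilde g+V)\le\|g-g_J\|+2\|\zeta\|/c_1 .
$$

We bound $\mathbb E\|\zeta\|^2$ using (11), the upper bound in Lemma A.3 and $\|U\|\le1$. Adding the contribution of $\Omega^c$, we obtain

$$
\mathbb E\operatorname{dist}(g,\tilde g+V)^2\le C\big(J^{-2\beta}+J^{3D}/n+J_0^{-2(\alpha-D)}\big).
$$

The choice of $J$ completes the proof. ∎
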